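# Monotone Network Cascades Have a Most Expressive Tractable Language If and Only If There Is a p-Optimal Proof System

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule languages for diffusion in networks aim to express as much as possible while keeping the outcome computable in polynomial time. We ask whether a most expressive such language exists. We assume that programs can be recognized by an algorithm, that outcomes do not depend on the names of agents, and that adding seeds never removes an adopter. Under these assumptions, we prove that a most expressive tractable language exists if and only if propositional logic has a p-optimal proof system, which is conjectured not to be the case. The obstruction is already present when each agent looks only at its neighbors and the ties among them. The same equivalence holds for the existence of a logic capturing the monotone, or the hereditary, polynomial-time graph properties. Finally, a cascade language with polynomial-time syntax and polynomial combined complexity can be as succinct as Boolean circuits if and only if NP = coNP.

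## 1. Introduction and Related Work

Whether a person adopts a product or a behavior may depend on how many contacts have done so, on who they are, and on how they are connected to one another [12, 24]. Logic programming offers a way to write such hypotheses down and compute their consequences. Shakarian, Simari and Schroeder [22] introduced MANCaLog for this purpose, and set the goal of maximal expressive power subject to tractable evaluation. Later annotated languages, such as LAT logic [17], have continued to add features while preserving tractability.

This paper asks whether that process can end. Section 2 formalizes the question. Section 3 proves that, for anonymous and monotone cascades, it is equivalent to the question of Krajíček and Pudlák [14] on p-optimal proof systems. If no such system exists, as is conjectured [19], then every tractable language of this kind misses some polynomial-time cascade. Section 4 applies the method to logics for graph properties and to the size of programs.

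The main result is an equivalence, and does not give an unconditional impossibility. Since P = NP yields a p-optimal proof system, the equivalence shows that an unconditional impossibility would prove P ≠ NP.

*Complete proofs are collected in the appendix.*

### 1.1 Desiderata

We consider all languages with the following four properties.

**1. Effective syntax.** An algorithm can tell whether a string is a program. This excludes the "language" consisting of all machines that happen to behave correctly.

**2. Anonymity.** Renaming the agents renames the outcome accordingly.

**3. Monotone entailment.** Additional seeds never invalidate a conclusion. This is a condition on how conclusions depend on the given facts. It still permits the number of adopters to fall over time, which is what [22] calls a non-monotonic cascade. It excludes unrestricted default negation.

**4. Tractability.** The outcome of each fixed program can be computed in time polynomial in the size of the network.

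### 1.2 Related Work

Without monotonicity, our question is essentially whether there is a logic for polynomial time. This was asked by Chandra and Harel [5] and by Gurevich [11], who conjectured that there is none. It is not resolved here.

For monotone queries, several particular languages are known to be incomplete. Afrati, Cosmadakis and Yannakakis [1] showed this for Datalog with inequalities. Rudolph and Thomazo [20] gave a homomorphism-closed polynomial-time query that is not expressible in order-invariant Datalog. Positive models of polynomial time were studied in [15]. These results leave open whether some other language is complete.

The closest work is that of Chen and Flum [6], following Nash, Remmel and Vianu [18]. They prove that one specific logic, an invariant version of fixed-point logic, captures polynomial time exactly when a p-optimal proof system exists. Our construction of a language from a proof system uses their idea. The new direction is the converse for *arbitrary* monotone languages. To our knowledge, no such converse is known for unrestricted polynomial time. Table 1 summarizes the comparison.

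**Table 1: Comparison with earlier results**

| Work | Polynomial-time class | Languages covered | Conclusion |
|---|---|---|---|
| [1] | monotone queries | Datalog with inequalities | incomplete |
| [20] | homomorphism-closed queries | order-invariant Datalog | incomplete |
| [6] | all queries | invariant fixed-point logic | captures the class iff a p-optimal system exists |
| This paper | monotone cascades; monotone or hereditary graph properties | all | some language captures the class iff a p-optimal system exists |

Our construction borrows three ingredients. Evaluating quadratic forms as a code is familiar from probabilistically checkable proofs [2]. The property we need from the code is a relaxation of being intersecting [7], known in frame theory as the complement property [3]. Linear equations are turned into graph symmetries in the manner of Cai, Fürer and Immerman [4].

## 2. Framework

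### 2.1 Syntax and Semantics

A *network* is a finite simple undirected graph $G=(V,E)$, given by an adjacency matrix, and $n=|V|$. A *seeded network* is a pair $(G,S)$ with $S\subseteq V$. An *embedding* of one seeded network in another is an injection of the nodes that sends edges to edges and seeds to seeds.

**Definition 2.1 (Cascade).** A *cascade* is a function $K$ on seeded networks such that:

1. $S\subseteq K(G,S)\subseteq V$;
2. $K(G',\alpha S)=\alpha K(G,S)$ for every isomorphism $\alpha:G\to G'$;
3. $K(G,S)\subseteq K(G,S')$ whenever $S\subseteq S'$.

**Example 2.1.** Fix a label, a time horizon, and a set of MANCaLog rules in which fluent atoms occur only positively. Give each seed the bound $[1,1]$ on that label at all times. Let $K(G,S)$ consist of the nodes for which this bound is entailed at the horizon, under the non-canonical semantics of [22]. Rules name no agents, and further facts only tighten bounds, so $K$ is a cascade. ∎

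**Example 2.2.** Let $G$ be a cycle $1,\dots,6$ together with a hub adjacent to all six nodes. The seed sets $\{1,2\}$ and $\{4,5,6\}$ are disjoint, but a rotation maps the first into the second. Hence every cascade that reaches the hub from the first also reaches it from the second. Our proof exploits comparisons of this kind in which the symmetry is hard to find. ∎

The cascades that we construct will be local in the following sense.

**Definition 2.2 (Adoption Test).** An *adoption test* is an isomorphism-invariant function $T$ from seeded networks to $\{0,1\}$ that is nondecreasing in the seed set. It is *positive* if $T(G,S)\le T(G',S')$ whenever $(G,S)$ embeds in $(G',S')$.

Write $\Gamma(v)$ for the set of neighbors of $v$. We define $K_T(G,S)$ to be the least set $A\supseteq S$ that contains every node $v$ with
$$T\big(G[\Gamma(v)],\,A\cap\Gamma(v)\big)=1 .$$

The function $K_T$ is a cascade, and it can be computed with at most $n^2$ evaluations of $T$.

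**Definition 2.3 (Language).** A *language* consists of a decidable set of strings, called *programs*, and an evaluation algorithm that computes a cascade $K_P$ for each program $P$. The language *expresses* these cascades. It is *tractable* if, for every fixed $P$, evaluation takes time polynomial in $n$.

A tractable language is *most expressive* if it expresses every cascade that some tractable language does. A single polynomial-time cascade forms a tractable language by itself. So a tractable language is most expressive exactly when it expresses all polynomial-time cascades.

A machine is *clocked* if its description includes a polynomial time limit that it obeys.

**Example 2.3.** As with the influence functions of [22], suppose a test sees only the number $x$ of active neighbors and the number $y$ of neighbors, both in unary. Take all clocked machines $M$ with outputs in $\{0,1\}$ as programs, and let $M$ denote the test $\max_{x'\le x}M(x',y)$. This tractable language covers every polynomial-time adoption test that depends only on these counts. The difficulty begins when tests also see the ties among neighbors. ∎

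### 2.2 Proof Systems

We use the standard definitions [9, 14], stated for unsatisfiable formulas rather than their negations.

**Definition 2.4 (Proof System).** A *proof system* is a polynomial-time function $Q$ from strings onto the set of unsatisfiable propositional formulas. It is *optimal* if, for every proof system $Q'$, there is a function $\tau$ of polynomially bounded output length with $Q(\tau(\pi))=Q'(\pi)$ for all $\pi$. It is *p-optimal* if $\tau$ can always be chosen computable in polynomial time.

**Definition 2.5 (Certifier).** A sequence $(\varphi_k)_{k\ge0}$ is *easy* if every $\varphi_k$ is unsatisfiable and $1^k\mapsto\varphi_k$ is computable in polynomial time. A *certifier* is an algorithm $\mathcal A(P,\varphi,k)$, not required to halt, such that:

1. it accepts only if $\varphi$ is unsatisfiable;
2. for every easy sequence there is a string $P$ such that $\mathcal A(P,\varphi_k,k)$ accepts for all $k$, in time polynomial in $k$.

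The next lemma is a version of a known characterization [6, 14, 21].

**Lemma 2.1.** *A certifier exists if and only if a p-optimal proof system exists.*

## 3. From Formulas to Cascades

Given a formula $\varphi$, we build a network and two seed sets such that a symmetry maps the first into the second whenever $\varphi$ is satisfiable. As in Example 2.2, a program that activates a hub from the first set but not from the second then proves that $\varphi$ is unsatisfiable.

The difficulty is to show that a *tractable* cascade with this behavior exists whenever $\varphi$ is unsatisfiable. The obvious candidate searches for the symmetry, which is NP-hard. The following code lets us avoid that search. For a subspace $C\subseteq\mathbb F_3^m$ and $I\subseteq[m]$, let $C_I$ be the space of vectors in $C$ that vanish outside $I$.

**Lemma 3.1.** *From a formula $\varphi$ one can compute, in polynomial time, a number $m\ge1$, a basis of a subspace $C\subseteq\mathbb F_3^m$, and a vector $h\in\mathbb F_3^m$ such that:*

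*(a) $\varphi$ is satisfiable if and only if $h+C$ meets $\{0,1\}^m$;*

*(b) for every $I\subseteq[m]$, either $\dim C_I\le1$ or $\dim C_{[m]\setminus I}\le1$.*

Seed sets will be represented by tuples $L=(L_1,\dots,L_m)$ of subsets of $\mathbb F_3$, ordered by coordinatewise inclusion.

**Definition 3.1 (Separator).** A tuple $L$ is:

- *high* if some $c\in C$ satisfies $h_i+c_i\in L_i$ for all $i$;
- *low* if some $c\in C$ satisfies $L_i+c_i\subseteq\{0,1\}$ for all $i$;
- *narrow* if $\dim C_{I(L)}\le1$, where $I(L)=\{i:|L_i|\ge2\}$.

For narrow $L$, let $g_\varphi(L)=1$ exactly when $L$ is high. For all other $L$, let $g_\varphi(L)=1$ exactly when $L$ is not low.

Both highness and lowness ask for a codeword. Lemma 3.1(b) ensures that the question selected by $g_\varphi$ has at most three candidate answers.

**Lemma 3.2.** *The value $g_\varphi(L)$ is computable from $\varphi$ and $L$ in polynomial time, and is unchanged when $L$ is translated by a vector of $C$. If $\varphi$ is unsatisfiable, then $g_\varphi$ is nondecreasing, equals $1$ on high tuples, and equals $0$ on low tuples.*

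Next we realize these translations as symmetries of a network. The parameter $k$ keeps different members of a sequence apart.

**Lemma 3.3.** *From a basis of $C\subseteq\mathbb F_3^m$ and $k\ge0$ one can construct, in time polynomial in $m+k$, a connected $13$-regular network $N(C,k)$ with distinct nodes $p(i,a)$, for $i\in[m]$ and $a\in\mathbb F_3$, such that:*

*(a) every automorphism acts on these nodes as $p(i,a)\mapsto p(i,a+c_i)$ for some $c\in C$, and every $c\in C$ arises in this way;*

*(b) $N(C,k)$ has more than $\max(k,14)$ nodes and is not isomorphic to any $N(C',k')$ with $k'\ne k$.*

With $C$ and $h$ from Lemma 3.1, put $N_{\varphi,k}=N(C,k)$ and
$$S^-=\{p(i,h_i):i\in[m]\},\qquad S^+=\{p(i,a):i\in[m],\ a\in\{0,1\}\}.$$
Let $G_{\varphi,k}$ be $N_{\varphi,k}$ together with a hub $z$ adjacent to all its nodes.

**Definition 3.2 (Separation).** A test $T$ *separates* $(\varphi,k)$ if $T(N_{\varphi,k},S^-)=1$ and $T(N_{\varphi,k},S^+)=0$. A cascade $K$ *separates* $(\varphi,k)$ if
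$$z\in K(G_{\varphi,k},S^-)\setminus K(G_{\varphi,k},S^+).$$

**Proposition 3.4.**

*(a) If $\varphi$ is satisfiable, then an automorphism of $N_{\varphi,k}$ maps $S^-$ into $S^+$, and no cascade separates $(\varphi,k)$.*

*(b) If $\varphi$ is unsatisfiable, there is a positive test $T_{\varphi,k}$ such that both it and its cascade separate $(\varphi,k)$. One algorithm evaluates all these tests, in time polynomial in $|\varphi|+k+n$.*

*(c) For every easy sequence there is a single polynomial-time positive test $T$ such that both $T$ and $K_T$ separate $(\varphi_k,k)$ for all $k$. Adding isolated nodes, seeded or not, does not change the value of $T$.*

We can now state the main result.

**Theorem 3.5.** *For cascades and languages as in Definitions 2.1 and 2.3, the following are equivalent.*

1. *There is a most expressive tractable language.*
2. *Some tractable language expresses $K_T$ for every polynomial-time positive adoption test $T$.*
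3. *There is a p-optimal proof system.*

*Proof (sketch).* Given a language as in (2), we obtain a certifier by checking whether a program separates $(\varphi,k)$. This takes two runs of the evaluator and requires no knowledge of how the language works. Conversely, given a certifier, a program can be an arbitrary clocked machine together with a string that certifies Definition 2.1 for it, one network size at a time. ∎

## 4. Applications

**Logics for graph properties.** A *graph property* is an isomorphism-closed class of finite graphs. Following [11], a *logic capturing* a family of polynomial-time properties consists of a decidable set of sentences and an evaluation algorithm. The algorithm runs in polynomial time for each fixed sentence, and the sentences define exactly the properties in the family.

**Theorem 4.1.** *Fix one of the relations "spanning subgraph", "subgraph" and "induced subgraph". There is a logic capturing the polynomial-time graph properties closed upward under this relation if and only if there is a p-optimal proof system. The same holds for the properties closed downward.*

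The first relation gives monotone graph properties in the usual sense, and the third gives hereditary classes. Thus the monotone and hereditary analogues of Gurevich's conjecture are equivalent to the nonexistence of p-optimal proof systems. A logic for any one of these families would also yield a logic for all of polynomial time [6] and a complete problem for UP [13].

**Size of programs.** One may also count the program as part of the input, as the complexity bounds of [22] do, and allow it to grow with the network. Languages are then compared by succinctness, as in knowledge compilation [10].

**Definition 4.1.** A language is *efficient* if its programs can be recognized in polynomial time and evaluated in time polynomial in $|P|+n$.

A language $\mathcal L$ *simulates* $\mathcal L'$ if there is a polynomial $q$ with the following property. For all $P'\in\mathcal L'$ and all $n$, some $P\in\mathcal L$ of length at most $q(|P'|+n)$ agrees with $P'$ on all seeded networks with $n$ nodes.

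The language $\mathcal L$ is *circuit-complete* if the same holds with $P'$ ranging over all Boolean circuits that compute a cascade on networks with $n$ nodes.

**Theorem 4.2.**

*(a) Some efficient language simulates every efficient language if and only if there is an optimal proof system.*

*(b) Some efficient language is circuit-complete if and only if NP = coNP.*

## 5. Conclusion

For anonymous cascades with monotone entailment, finding a most expressive tractable language is equivalent to finding a p-optimal proof system. Adoption rules that only count neighbors have a complete tractable syntax. Once rules can see the ties among neighbors, any complete tractable language gives proofs of unsatisfiability that are as efficient, up to a polynomial, as those of every other proof system.

The argument needs symmetric networks, and it needs tests that can tell distinct nodes apart. It therefore does not decide the corresponding questions for monotone functions on ordered inputs or for homomorphism-closed queries. We leave both open.

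## 6. Appendix

We use four published results.

- The existence of an accepting computation of a nondeterministic machine within a given time can be expressed as the satisfiability of a formula. The formula is constructible in time polynomial in the machine, its input and the time bound [8].
- It is NP-complete to decide whether a system of integer equations $w_a+w_b+w_c=1$ has a solution with all variables in $\{0,1\}$ [23].
- For graphs of bounded degree, isomorphism can be tested, and an isomorphism found, in polynomial time [16].
- NP = coNP if and only if some proof system gives every unsatisfiable formula a proof of polynomial length [9].

Throughout, $\bot$ denotes a fixed unsatisfiable formula.

### 6.1 Proof of Lemma 2.1

Suppose $R$ is p-optimal. Let $\mathcal A(P,\varphi,k)$ run the machine described by $P$ on $1^k$, and accept if its output $\pi$ satisfies $R(\pi)=\varphi$. Only unsatisfiable formulas are accepted.

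Given an easy sequence, define a proof system by $Q(0\pi)=R(\pi)$ and $Q(1y)=\varphi_{|y|}$, with value $\bot$ on the empty string. Let $\tau$ be a polynomial-time translation of $Q$ into $R$. A machine computing $1^k\mapsto\tau(1^{k+1})$ is the required $P$.

Conversely, let $\mathcal A$ be a certifier. For a clocked machine $M$, use [8] to construct a formula $\psi_{M,k}$ that is satisfiable exactly when, for some $\pi$ of length $k$, the output $M(\pi)$ is a satisfiable formula or is not a formula. For fixed $M$, the construction takes time polynomial in $k$.

On input $(M,P,\pi,1^t)$, let $R$ simulate $t$ steps of the following procedure, with $k=|\pi|$:

1. construct $\psi_{M,k}$;
2. run $\mathcal A(P,\psi_{M,k},k)$;
3. if it accepts, output $M(\pi)$.

If the input is malformed or the procedure does not finish with an output, $R$ returns $\bot$. Then $R$ runs in polynomial time. All its outputs are unsatisfiable formulas, because acceptance in step 2 implies that $\psi_{M,k}$ is unsatisfiable.

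Let $Q$ be any proof system, computed by a clocked machine $M$. The sequence $(\psi_{M,k})_k$ is easy, so Definition 2.5 supplies a string $P$ for it. For a suitable polynomial $q$,
$$R\big(M,P,\pi,1^{q(|\pi|)}\big)=Q(\pi)\quad\text{for all }\pi .$$
Hence $R$ is onto and p-optimal. ∎

### 6.2 Proof of Lemma 3.1

By [23], reduce $\varphi$ to a system of equations $w_a+w_b+w_c=1$ in variables $w_1,\dots,w_d\in\{0,1\}$. Each left side lies between $0$ and $3$, so the equations may be read modulo $3$.

Let $U$ be the set of vectors in $\mathbb F_3^d$ with at most eight nonzero entries. Put $m=|U|=O(d^8)$ and identify $U$ with $[m]$. For a quadratic form $f$ in $d$ variables over $\mathbb F_3$, let $\mathrm{ev}(f)=(f(u))_{u\in U}$. With $e_1,\dots,e_d$ the unit vectors, impose for each equation the condition
$$f(e_a)+f(e_b)+f(e_c)=1. \tag{1}$$
These conditions are linear in the coefficients of $f$.

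If they are inconsistent, then $\varphi$ is unsatisfiable, since a solution $w$ would give the form $\sum_j w_ju_j^2$. In this case output $m=1$, $C=\{0\}$ and $h=2$, which satisfy (a) and (b).

Otherwise, let $h=\mathrm{ev}(f_0)$ for one solution $f_0$ of (1). Let $C$ be the image under $\mathrm{ev}$ of the solutions of the homogeneous system. Then $h+C$ is the set of evaluations of solutions of (1). Gaussian elimination computes these data in polynomial time.

**Part (a).** Given a solution $w\in\{0,1\}^d$, put $f(u)=(\sum_j w_ju_j)^2$. Then $f(e_j)=w_j$, so (1) holds. Squares in $\mathbb F_3$ are $0$ or $1$, so $\mathrm{ev}(f)\in\{0,1\}^m$. Conversely, if $f$ satisfies (1) and $\mathrm{ev}(f)\in\{0,1\}^m$, then $w_j=f(e_j)$ is a solution.

**Part (b).** We first prove two claims.

*Claim 1. A nonzero quadratic form on $\mathbb F_3^r$ is nonzero on at least $4/9$ of the points.*

The characteristic is odd, so an invertible change of variables turns the form into $a_1y_1^2+\dots+a_\rho y_\rho^2$, with $\rho\ge1$ and each $a_j=\pm1$. If $\rho=1$, it is nonzero on $2/3$ of the points.

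If $\rho\ge2$, fix all variables except $y_1,y_2$. On the nine remaining points, $a_1y_1^2+a_2y_2^2$ takes its three values with multiplicities $1,4,4$ if $a_1=a_2$, and $5,2,2$ otherwise. So the whole form vanishes on at most five of the nine points.

*Claim 2. If $W$ is a two-dimensional space of quadratic forms on $\mathbb F_3^r$, then the set $X$ of points at which some member of $W$ is nonzero has size greater than $3^r/2$.*

At a point of $X$, evaluation is a nonzero linear functional on $W$. Hence exactly six of the eight nonzero members of $W$ are nonzero there. Double counting with Claim 1 gives $6|X|\ge8\cdot\frac49\cdot3^r$, so $|X|\ge\frac{16}{27}\,3^r$.

Now suppose that both $C_I$ and $C_{[m]\setminus I}$ have dimension at least two. Choose two independent vectors in each and take preimages under $\mathrm{ev}$. This gives two-dimensional spaces of forms $W_1$ and $W_2$, where $W_1$ vanishes on $U\setminus I$ and $W_2$ vanishes on $I$.

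For each $W_j$, choose two monomials on which the coefficient matrix of a basis is nonsingular. Together these four monomials involve $r\le8$ variables. Set all other variables to zero. Both spaces remain two-dimensional, and every point of the resulting copy of $\mathbb F_3^r$ belongs to $U$.

By Claim 2, there is a point of this copy at which neither $W_1$ nor $W_2$ vanishes. That point lies in both $I$ and $U\setminus I$, a contradiction. ∎

### 6.3 Proof of Lemma 3.2

Narrowness is decided by Gaussian elimination. Write $I=I(L)$.

Suppose $L$ is narrow. If some $L_i$ is empty, then $L$ is not high. Otherwise $L_i$ is a singleton for each $i\notin I$, so the condition $h_i+c_i\in L_i$ determines $c_i$. The vectors of $C$ with these prescribed coordinates form either the empty set or a coset of $C_I$. There are at most three of them, and we can find and test them all.

Suppose $L$ is not narrow. Then $\dim C_{[m]\setminus I}\le1$ by Lemma 3.1(b). If some $L_i$ has three elements, then $L$ is not low. Otherwise $L_i$ has two elements for each $i\in I$, and exactly one translation maps it into $\{0,1\}$. The vectors of $C$ with these prescribed coordinates form either the empty set or a coset of $C_{[m]\setminus I}$. Again there are at most three to test.

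Highness, lowness and narrowness are each preserved under translation by $C$, and hence so is $g_\varphi$.

Now let $\varphi$ be unsatisfiable. If a tuple were high with witness $c$ and low with witness $c'$, then $h+c+c'\in\{0,1\}^m$, contrary to Lemma 3.1(a). So no tuple is both high and low. It follows, in both cases of Definition 3.1, that $g_\varphi$ is $1$ on high tuples and $0$ on low tuples.

Finally, let $L\subseteq L'$ and $g_\varphi(L)=1$. If $L$ is narrow, then it is high. So $L'$ is high, and $g_\varphi(L')=1$. If $L$ is not narrow, then it is not low. Both narrowness and lowness pass to smaller tuples, so $L'$ is neither narrow nor low, and again $g_\varphi(L')=1$. ∎

### 6.4 Proof of Lemma 3.3

**Equations.** Compute a homogeneous linear system in $x_1,\dots,x_m$ with solution space $C$, and discard trivial equations. Transform it as follows, where $y$ is always a fresh variable.

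1. Split equations with more than three variables by introducing variables for partial sums.
2. Replace each equation $x=0$ by $x+y=0$ and $x-y=0$.
3. List the variables present so far, and add $x+x'+y=0$ for each consecutive pair $x,x'$.
4. Replace each variable having more than three occurrences by one copy per occurrence. Chain consecutive copies by equations $x-x'=0$. The first copy keeps the original name.

The solutions of the new system project onto $C$. Each equation has two or three distinct variables with nonzero coefficients, and each variable occurs in at most three equations. The incidence graph of variables and equations is connected.

**A colored graph.** For each variable $x$, take a cycle on the nodes $(x,j)$, $j\in\mathbb Z_9$, and give $(x,j)$ the color $(x,\,j\bmod3)$. Put $p(x,a)=(x,3a)$ for $a\in\mathbb F_3$, and $p(i,a)=p(x_i,a)$.

For each equation, and each satisfying assignment $\sigma$ of its two or three variables, add a node adjacent to the nodes $p(x,\sigma(x))$. Color this node by the equation. The resulting graph $N_0$ is connected and triangle-free. Its degrees lie between $2$ and $2+3\cdot3=11$.

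A color-preserving automorphism maps each variable's cycle to itself and preserves positions modulo $3$. No reflection does this, so it rotates the cycle of $x$ by $3c_x$ for some $c_x\in\mathbb F_3$. The node for the zero assignment of an equation must go to a node of the same equation adjacent to the nodes $p(x,c_x)$. Hence $(c_x)$ solves the system. Conversely, every solution defines an automorphism, by rotating the cycles and translating the assignments.

**Removing colors.** Number the colors $1,2,\dots$. To each node of color $j$, attach a path of $k+j$ new nodes. The resulting graph $N_1$ is triangle-free and has maximum degree at most $12$.

**Regularization.** From the complete graph on $15$ nodes, delete the two edges of a three-node path and a perfect matching on the other twelve nodes. The resulting graph $B$ is connected. One of its nodes has degree $12$, the others have degree $13$, and every node lies in a triangle.

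For each node $v$ of $N_1$, take $13-\deg(v)$ copies of $B$ and join the node of degree $12$ in each copy to $v$. This defines $N(C,k)$. It is connected and $13$-regular, has more than $\max(k,14)$ nodes, and is constructed in polynomial time.

**Isomorphisms.** The nodes of $N(C,k)$ that lie in no triangle induce $N_1$. Repeatedly deleting nodes of degree one from $N_1$ leaves $N_0$. The shortest attached path has $k+1$ nodes, so $k$ is an isomorphism invariant. This proves (b).

The path lengths also determine the colors. Thus every automorphism of $N(C,k)$ restricts to a color-preserving automorphism of $N_0$. Every such automorphism of $N_0$ extends to the paths and then to the copies of $B$. This proves (a). ∎

### 6.5 Proof of Proposition 3.4

**Part (a).** By Lemma 3.1(a), choose $c\in C$ with $h+c\in\{0,1\}^m$. The corresponding automorphism $\alpha$ from Lemma 3.3 satisfies $\alpha S^-\subseteq S^+$. Extend it to $G=G_{\varphi,k}$ by fixing $z$. For any cascade $K$, if $z\in K(G,S^-)$, then
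$$z=\alpha z\in K(G,\alpha S^-)\subseteq K(G,S^+).$$

**Part (b).** Define $T_{\varphi,k}(G,S)=1$ if and only if at least one of the following holds:

- (i) some node of $G$ has degree greater than $13$;
- (ii) there is an isomorphism $\theta$ from $N_{\varphi,k}$ onto a connected component of $G$ such that $g_\varphi(L)=1$, where $L_i=\{a:\theta(p(i,a))\in S\}$.

*Evaluation.* Two isomorphisms onto the same component give tuples that differ by a translation in $C$, by Lemma 3.3(a). By Lemma 3.2, they give the same value of $g_\varphi$. It therefore suffices to try one isomorphism per component. When (i) fails, all degrees are bounded, so [16] gives a polynomial-time evaluation.

*Positivity.* Suppose $T_{\varphi,k}(G,S)=1$, and let $\iota$ embed $(G,S)$ in $(G',S')$. If $G'$ satisfies (i), we are done. Otherwise $G$ does not satisfy (i) either, so it satisfies (ii) for some component $X$ and isomorphism $\theta$.

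The images of the edges of $X$ already give each node of $\iota(X)$ degree $13$, so no other edge of $G'$ meets $\iota(X)$. Thus $\iota\theta$ is an isomorphism onto a component of $G'$. Its tuple contains the tuple of $\theta$. Since $\varphi$ is unsatisfiable, Lemma 3.2 gives $T_{\varphi,k}(G',S')=1$. Positivity implies both isomorphism invariance and monotonicity in the seeds, so $T_{\varphi,k}$ is an adoption test.

*Separation.* On $N_{\varphi,k}$, condition (i) fails and we may take $\theta$ to be the identity. The tuple of $S^-$ is high and the tuple of $S^+$ is low, so the test separates $(\varphi,k)$.

The test is zero on all networks with at most $14$ nodes. Every node of $G_{\varphi,k}$ other than $z$ has exactly $14$ neighbors, so only $z$ can be added to the seeds. The neighbors of $z$ induce $N_{\varphi,k}$. Hence the cascade of the test also separates $(\varphi,k)$.

**Part (c).** Put $T=\max_{k\ge0}T_{\varphi_k,k}$. A maximum of positive tests is positive. On a network with $n$ nodes, condition (ii) is impossible for $k\ge n$, and condition (i) does not depend on $k$. So it suffices to evaluate the tests with $k\le n$, which takes polynomial time.

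On the network $N_{\varphi_k,k}$, all tests other than the $k$-th are zero, by Lemma 3.3(b). Thus $T$ separates $(\varphi_k,k)$. It is zero on networks with at most $14$ nodes, so $K_T$ separates $(\varphi_k,k)$ as in part (b). Isolated nodes affect neither (i) nor (ii). ∎

### 6.6 Proof of Theorem 3.5

**(1) implies (2).** If $T$ is computable in polynomial time, then so is $K_T$.

**(2) implies (3).** Let $\mathcal A(P,\varphi,k)$ check that $P$ is a program, evaluate it on $(G_{\varphi,k},S^-)$ and $(G_{\varphi,k},S^+)$, and accept if $K_P$ separates $(\varphi,k)$. By Proposition 3.4(a), it accepts only unsatisfiable formulas.

Given an easy sequence, take $T$ from Proposition 3.4(c) and a program $P$ expressing $K_T$. Then $\mathcal A(P,\varphi_k,k)$ accepts for every $k$. Since $P$ is fixed and the networks are constructed in time polynomial in $k$, it does so in time polynomial in $k$. So $\mathcal A$ is a certifier, and Lemma 2.1 applies.

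**(3) implies (1).** Take a certifier $\mathcal A$ from Lemma 2.1. Read the output of a clocked machine $M$ on $(G,S)$ as a subset of $V$, padding or truncating it to $n$ bits.

A violation of Definition 2.1 is witnessed by at most two seeded networks and a bijection. By [8], we can therefore construct a formula $\beta_{M,j}$ that is satisfiable exactly when $M$ has a violation on networks with at most $j$ nodes. For fixed $M$, this takes time polynomial in $j$.

The programs of our language are all triples $(M,P,d)$, where $M$ is clocked, $P$ is a string and $d$ is a natural number. On a seeded network with $n$ nodes, the evaluator checks that $\mathcal A(P,\beta_{M,j},j)$ accepts within $(j+2)^d$ steps for every $j\le n$. If so, it outputs $M(G,S)$. Otherwise it outputs $V$. For each fixed program this takes polynomial time.

For a given program, the result of the check depends only on $n$. If the check succeeds, then $M$ satisfies Definition 2.1 at that size. If it fails, the constant output $V$ does. The definition only compares networks of equal size, so every program defines a cascade.

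If $M$ computes a cascade, then $(\beta_{M,j})_j$ is easy. Some $P$ and $d$ then pass every check, and $(M,P,d)$ expresses that cascade. ∎

### 6.7 Proof of Theorem 4.1

Complementation exchanges upward and downward closure, so we treat upward closure. Write $\preceq$ for the chosen relation, taken up to isomorphism.

**From a proof system to a logic.** Repeat the last construction of Section 6.6 with machines that accept or reject graphs. Let $\beta_{M,j}$ be satisfiable exactly when there are graphs $F\preceq F'$ with at most $j$ nodes such that $M$ accepts $F$ and rejects $F'$. The witness includes the injection, so this is an NP condition. It also detects failures of isomorphism invariance. When the check fails, the evaluator accepts.

To see that each sentence defines an upward closed property, suppose $F\preceq F'$ and $F$ is accepted. If the check fails at the size of $F'$, then $F'$ is accepted. Otherwise the check succeeds at both sizes, so $M$ accepts $F$ and therefore accepts $F'$. As before, every upward closed polynomial-time property is defined by some sentence.

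**From a logic to a proof system.** Encode a seeded network $(G,S)$ as a graph $\mathrm{Enc}(G,S)$ as follows. Replace each edge by three paths of length two, with new middle nodes. For each seed $v$, add two new nodes forming a triangle with $v$. In the spanning subgraph case only, also add two isolated nodes for each non-seed. In all three cases,
$$S\subseteq S'\ \Longrightarrow\ \mathrm{Enc}(G,S)\preceq\mathrm{Enc}(G,S'). \tag{2}$$

For a graph $F$, define a seeded network $\mathrm{Dec}(F)$ on the same nodes. Two distinct nodes are adjacent if they have at least three common neighbors in $F$. The seeds are the nodes that lie in triangles of $F$. If $F\preceq F'$, then $\mathrm{Dec}(F)$ embeds in $\mathrm{Dec}(F')$.

In $\mathrm{Enc}(G,S)$, new nodes have degree at most two. Two original nodes have three common neighbors if they were adjacent, and none otherwise. The only triangles are those added at the seeds. Hence $\mathrm{Dec}(\mathrm{Enc}(G,S))$ is $(G,S)$ together with isolated nodes, some of them seeded.

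Given a capturing logic, let $\mathcal A(P,\varphi,k)$ accept if $P$ is a sentence that holds in $\mathrm{Enc}(N_{\varphi,k},S^-)$ and fails in $\mathrm{Enc}(N_{\varphi,k},S^+)$. If $\varphi$ is satisfiable, Proposition 3.4(a) and (2) show that the first graph is $\preceq$ the second, so $\mathcal A$ does not accept.

For an easy sequence, take $T$ from Proposition 3.4(c). The property $T(\mathrm{Dec}(F))=1$ is upward closed and decidable in polynomial time, so some sentence $P$ defines it. Since $T$ ignores isolated nodes, $\mathcal A(P,\varphi_k,k)$ accepts for every $k$, in time polynomial in $k$. Thus $\mathcal A$ is a certifier, and Lemma 2.1 applies. ∎

### 6.8 Proof of Theorem 4.2

**From proof systems to languages.** Consider a circuit $D$ whose inputs describe a seeded network with $n$ nodes and whose outputs describe a set of nodes. By [8], construct in polynomial time a formula $\gamma_D$ that is satisfiable exactly when $D$ violates Definition 2.1 at size $n$.

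For a proof system $Q$, let the programs of $\mathcal L_Q$ be the triples $(1^n,D,\pi)$ with $Q(\pi)=\gamma_D$. Such a program applies $D$ to networks with $n$ nodes and outputs $V$ on all others. This is an efficient language.

Suppose $Q$ is optimal, and let $\mathcal L'$ be efficient. From $P'\in\mathcal L'$ and $1^n$ we can compute, in polynomial time, a circuit $D$ for $K_{P'}$ at size $n$. Extending $Q$ so that $(P',1^n)$ counts as a proof of $\gamma_D$ gives another proof system. By optimality, $\gamma_D$ has a $Q$-proof of length polynomial in $|P'|+n$. Hence $\mathcal L_Q$ simulates $\mathcal L'$.

If NP = coNP, choose $Q$ with proofs of polynomial length [9]. Then $\mathcal L_Q$ is circuit-complete.

**From languages to proof systems.** For an efficient language $\mathcal L$, define $Q_{\mathcal L}(\varphi,P)=\varphi$ if $P$ is a program and $K_P$ separates $(\varphi,0)$. On all other inputs, let the value be $\bot$. This function is computable in polynomial time. By Proposition 3.4(a), all its values are unsatisfiable.

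Suppose $\mathcal L$ simulates every efficient language, and let $Q'$ be a proof system. Define a language in which every string $\pi$ is a program, denoting the cascade of the test $T_{Q'(\pi),0}$. It is efficient by Proposition 3.4(b).

Put $\varphi=Q'(\pi)$, and apply the simulation with $n$ equal to the number of nodes of $G_{\varphi,0}$. We obtain $P\in\mathcal L$, of length polynomial in $|\pi|$, with $Q_{\mathcal L}(\varphi,P)=\varphi$. Thus $Q_{\mathcal L}$ is onto and optimal, which completes (a).

Finally, suppose $\mathcal L$ is circuit-complete, and let $\varphi$ be unsatisfiable. By Proposition 3.4(b), the cascade of $T_{\varphi,0}$, on networks of the size of $G_{\varphi,0}$, has a circuit of size polynomial in $|\varphi|$. It therefore agrees at that size with a program of polynomial length. So every unsatisfiable formula has a $Q_{\mathcal L}$-proof of polynomial length, and NP = coNP. This completes (b). ∎
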